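# Fewer Scans for Smallest Balls and Convex Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ closed convex sets in $\mathbb R^d$ have in common a ball of radius $\epsilon$ inside the unit ball, and let $L=2+\ln(d/\epsilon)$. Cutting-plane methods find a common point with $O(dL)$ scans of the list of sets. This paper makes the dependence on $d$ sublinear. A randomized algorithm, using only separation oracles, needs $\tilde O(\sqrt d\,L\log n)$ scans and $\tilde O(n\sqrt d\,L\log n)+\mathrm{poly}(d,L)$ oracle calls. A deterministic algorithm, with unrestricted computation, needs $\tilde O(d^{2/3}L)$ scans and keeps $\tilde O(dL)$ sets, however large $n$ is. Here $\tilde O$ hides powers of $\log(dL)$. With one more factor of $L$ in scans and calls, the algorithms minimize a maximum of convex 1-Lipschitz functions over the unit ball to within $\epsilon$. In particular, a $(1+\epsilon)$-approximate smallest enclosing ball, in any known norm, can be found with $\tilde O(d^{2/3}L^2)$ scans and $\tilde O(dL)$ stored points.

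## 1 Introduction

A *scan* reads the items of a list once, in order. Bădoiu and Clarkson [BC] approximate the smallest ball containing a point set by repeatedly scanning for the point farthest from a trial center. They need only $O(1/\epsilon)$ scans, whatever the number of points and the dimension, and the points found form a core-set.

At high accuracy the dimension returns, since a core-set may then need $d+1$ points. In other norms, core-sets can have size linear in $d$ even for constant $\epsilon$ [BK]. The general methods also use a number of scans at least linear in $d$:

- Cutting-plane methods [V] use $O(dL)$ scans.
- Clarkson's reweighting method [C, AKZ] finds an exact solution with $O(d\log n)$ scans.
- The sketches of Çekirge, Gay and Woodruff [CGW] allow deletions, and use $O(d^2\log(1/\epsilon))$ scans with polynomial memory.

In one scan with small memory, the threshold ratio for Euclidean balls is $2/\sqrt e$ [GHM].

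Better bounds are known in two settings. For explicit linear programs, interior-point methods need $\sqrt d\log(1/\epsilon)\,\mathrm{polylog}\,n$ scans [LS, LSZZZ]. For the maximum of $n$ convex Lipschitz functions, $n\epsilon^{-2/3}+\mathrm{poly}(1/\epsilon)$ subgradient evaluations suffice, up to logarithms [CJJS]. The first bound needs a barrier built from the constraints and grows with $n$. The second is of no help at high accuracy.

We show that, for arbitrary convex constraints, the number of scans can be much smaller than the size of a core-set. The problem is as follows. We are given closed convex sets $C_1,\dots,C_n$, with $n\ge2$. Their intersection with the unit ball $B$ is promised to contain a ball $B^*$ of known radius $\epsilon$. We must find a point of that intersection. An algorithm may keep a set that it has read and consult it later. A *separation oracle* for $C$, given $y$, either confirms that $y\in C$ or returns a halfspace containing $C$ but not $y$.

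Theorem 3.1 solves the problem with $\tilde O(\sqrt d\,L\log n)$ scans, using separation oracles alone. This extends the interior-point scan bound to all convex constraints. It also lowers the number of oracle calls from about $nd$ to about $n\sqrt d$, up to logarithmic factors, once $n$ exceeds a fixed polynomial in $d$ and $L$.

Theorem 4.1 uses $\tilde O(d^{2/3}L)$ scans, with no dependence on $n$ and no bound on computation. To our knowledge, no earlier polynomial-memory bound was independent of $n$, polylogarithmic in $1/\epsilon$ and sublinear in $d$, even for halfspaces or Euclidean balls.

Both algorithms follow the Steiner point of the intersection of the kept sets. They measure it against an ellipsoid that only shrinks, and they output a weighted average of its positions. A constraint may be violated at some of these positions, but its slack at the others makes up for that.

Three ingredients come from earlier work. Charging the movement of a Steiner point to the loss of mean width, with a square-root-of-logarithm factor, is due to Bubeck, Klartag, Lee, Li and Sellke [BKLLS]. Our choice of ellipsoid is a one-sided version of the minimal mean width position [GM]. The reweighting in Section 3 is Clarkson's [C].

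Section 2 develops the geometry, and Sections 3 and 4 give the two algorithms. The conclusion derives the bounds for minimization and for 1-centers.

## 2 Steiner points and shrinking ellipsoids

Fix the parameters
$$\ell=\sqrt{C_0\ln(dL)},\qquad A=10\ell^2,\qquad \Lambda=(14Ad/\epsilon)^4,\qquad U=3Ad\ln\Lambda .$$
The absolute constant $C_0$ is large enough that $\ell\ge2$ and $16Ue^{-\ell^2/8}\le1$. Note that $\ln\Lambda=O(L)$.

A *state* is a pair $(K,\rho)$, where $K$ is closed and convex, $B^*\subseteq K\subseteq B$, and $\rho\succeq I$ is a symmetric matrix. Write
$$|v|_\rho=\sqrt{v^T\rho v},\qquad \sigma_\rho(a)=\sqrt{a^T\rho^{-1}a},\qquad \mathcal E_\rho=\{v:|v|_\rho\le1\}.$$
Let $h_K(g)=\max_{y\in K}\langle g,y\rangle$. The maximizer $y_K(g)$ is unique for almost every $g$. For $g\sim N(0,\rho)$, put $f_{K,\rho}(u)=\mathbb E\,h_K(u+g)$ and
$$\Phi=f_{K,\rho}(0),\qquad x=\nabla f_{K,\rho}(0)=\mathbb E\,y_K(g),\qquad M=\nabla^2f_{K,\rho}(0)\succeq0 .$$
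Thus $\Phi$ is a Gaussian mean width, and the *center* $x\in K$ is the corresponding Steiner point.

Translating $K$ changes neither $\Phi$ nor $M$. To *whiten* is to multiply points by $\rho^{1/2}$ and directions by $\rho^{-1/2}$. This preserves $\Phi$, turns $\rho$ into $I$, and turns $M$ into $\rho^{1/2}M\rho^{1/2}$.

For $y,y'\in K$ we have $\Phi\ge\mathbb E\max(\langle g,y\rangle,\langle g,y'\rangle)=|y-y'|_\rho/\sqrt{2\pi}$, so
$$|y-y'|_\rho\le3\Phi.\tag{2.1}$$
When $\rho=I$, differentiating the Gaussian density shows that any affine function $\varphi$ with gradient $a$ satisfies
$$Ma=\mathbb E\,[\,g\,\varphi(y_K(g))\,].\tag{2.2}$$

**Lemma 2.1.** *Let $\xi$ be standard normal, and let $Z\ge0$ satisfy $\mathbb EZ^2\le(4U)^2$. Then $|\mathbb E\,\xi Z|\le\ell\,\mathbb EZ+1$ and $|\mathbb E(\xi^2-1)Z|\le\ell^2\,\mathbb EZ+1$.*

*Proof.* The event $|\xi|\le\ell$ gives the main terms. Outside it, $|\xi|$ and $|\xi^2-1|$ are at most $\xi^2$. By Hölder's inequality the remainder is at most $4U(\mathbb E\xi^8)^{1/4}(2e^{-\ell^2/2})^{1/4}\le16Ue^{-\ell^2/8}\le1$. ∎

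A *step* goes from $(K,\rho)$ to $(K',\rho')$, where $K'\subseteq K$ and $\rho'\succeq\rho$. Its *drop*, *rise* and *cost* are
$$\alpha=\Phi(K,\rho)-\Phi(K',\rho),\qquad\beta=\Phi(K',\rho')-\Phi(K',\rho),\qquad\lambda=1+\alpha+\beta .$$

**Lemma 2.2.** *If a step has $\Phi(K,\rho)\le U$ and $\Phi(K',\rho')\le2U$, then*
$$|x'-x|_\rho\le\ell\lambda,\qquad-\ell^2\lambda\,\rho^{-1}\preceq M'-M\preceq\ell^2\lambda\,\rho^{-1}.$$

*Proof.* Whiten, and translate so that $0\in K'$. With $g'\sim N(0,\rho'-\rho)$, let
$$\psi_1=h_K-h_{K'},\qquad\psi_2(u)=\mathbb E\,h_{K'}(u+g')-h_{K'}(u).$$
We have $0\le\psi_1\le h_K$. By (2.1), $h_K$ is $3U$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E\,h_K(g)^2\le10U^2$. By Jensen's inequality and subadditivity, $0\le\psi_2\le\mathbb E\,h_{K'}(g')\le2U$. The means of $\psi_1(g)$ and $\psi_2(g)$ are $\alpha$ and $\beta$.

Now $f_{K',\rho'}(u)-f_{K,\rho}(u)=\mathbb E(\psi_2-\psi_1)(u+g)$. Hence, for a unit vector $v$ and $\xi=\langle v,g\rangle$,
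$$\langle v,x'-x\rangle=\mathbb E\,\xi\,(\psi_2-\psi_1)(g),\qquad v^T(M'-M)v=\mathbb E\,(\xi^2-1)(\psi_2-\psi_1)(g).$$
Apply Lemma 2.1 to $\psi_1(g)$ and to $\psi_2(g)$, and use $\ell\ge2$. ∎

**Lemma 2.3.** *Let $\Phi(K,\rho)\le U$, $Q\succeq0$ and $\mathrm{tr}(\rho^{-1}Q)\le\ell^{-2}$. Then the step to $(K,\rho+Q)$ has rise $\beta\le\mathrm{tr}\,(Q(M+\ell^2\rho^{-1}))$.*

*Proof.* Since $Q\preceq\rho$, we have $\Phi(K,\rho+tQ)\le2U$ for $0\le t\le1$. By the heat equation, the derivative of this quantity in $t$ is $\frac12\mathrm{tr}(QM(K,\rho+tQ))$. Lemma 2.2 therefore gives
$$\beta\le\tfrac12\mathrm{tr}(QM)+\tfrac12\ell^2(1+\beta)\,\mathrm{tr}(\rho^{-1}Q).$$
The coefficient of $\beta$ on the right is at most $1/2$, and the bound follows. ∎

Define the potential
$$\Psi=\Phi-2A\ln\det\rho .$$
Call a state *admissible* if $\Psi\le\sqrt d$. The initial state $(B,I)$ is admissible. If $\mu$ is the largest eigenvalue of $\rho$ in an admissible state, then (2.1) gives
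$$\tfrac23\epsilon\sqrt\mu\le\Phi\le\sqrt d+2Ad\ln\mu\le9Ad\,\mu^{1/4}.$$
Thus every admissible state satisfies
$$I\preceq\rho\preceq\Lambda I,\qquad\Phi\le U,\qquad\sqrt d-U\le\Psi\le\sqrt d.\tag{2.3}$$

Call a state *balanced* if $M\succeq A\rho^{-1}$. In that case $|Ma|_\rho\ge A\sigma_\rho(a)$ for all $a$. To *balance* an admissible state, repeat the following until it is balanced: choose $a\ne0$ with $a^TMa\le(A+2)\sigma_\rho(a)^2$, and add $aa^T/(\ell\sigma_\rho(a))^2$ to $\rho$. Further updates of this kind are also allowed, provided that the final state is balanced.

By Lemma 2.3, one update raises $\Phi$ by at most $12$. It raises $2A\ln\det\rho$ by $2A\ln(1+\ell^{-2})\ge17$. So it lowers $\Psi$ by at least $5$, and by at least a third of its rise. The state remains admissible, and balancing ends within $U$ updates.

A *cut* is a step that intersects $K$ with some of the input sets and then balances. We have shown:
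$$\text{a cut lowers }\Psi\text{ by at least }\alpha+\beta/3.\tag{2.4}$$

A *slack* of a closed convex set $C$ is a nonconstant affine function that is nonnegative on $C$. A point lies in $C$ exactly when every slack is nonnegative there. We always denote the gradient of a slack $\varphi$ by $a$.

**Lemma 2.4.** *Let $(K,\rho)$ be admissible and balanced. Let $C\supseteq B^*$ be closed and convex, with $\Phi(K,\rho)-\Phi(K\cap C,\rho)\le1$. Then every slack of $C$ has $\varphi(x)\ge|Ma|_\rho/(2\ell)$. In particular, $x+\mathcal E_\rho\subseteq K$.*

*Proof.* Whiten, and scale $\varphi$ so that $|a|=1$. Let $K'=K\cap C$, and let $x',M'$ belong to $(K',\rho)$. The variable $Z=\varphi(y_{K'}(g))-\min_{K'}\varphi$ lies in $[0,3U]$ and has mean at most $\varphi(x')$. By (2.2) and Lemma 2.1, $|M'a|\le\ell\varphi(x')+1$. The step to $(K',\rho)$ costs at most $2$, so Lemma 2.2 gives
$$|Ma|\le\ell\varphi(x)+4\ell^2+1\le\ell\varphi(x)+|Ma|/2 .$$
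For the last statement take $C=K$. ∎

The final lemma supplies the averaging weights. For $q\ge1$ put
$$m=\lceil2q\ln(2q\sqrt\Lambda)\rceil,\qquad w_i=(1+1/q)^i.\tag{2.5}$$
Note that $U/m\le3Ad/q$.

**Lemma 2.5.** *Let $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_m\ge\sigma_0/\sqrt\Lambda>0$, and let $T=\sum_{i=1}^mw_i\sigma_i$. Then $\sum_{i=1}^mw_i(\sigma_{i-1}-\sigma_i)\le2T/q$, and $w_j\sigma_{j-1}\le2T/q$ for $1\le j\le m$.*

*Proof.* We have $T\ge w_m\sigma_m\ge2q\sigma_0$. Summation by parts gives
$$\sum_{i=1}^mw_i(\sigma_{i-1}-\sigma_i)+w_m\sigma_m=w_1\sigma_0+\frac1q\sum_{i=1}^{m-1}w_i\sigma_i\le\frac{2T}q .$$
Since the weights increase, the left side is at least $w_j\sigma_{j-1}$. ∎

## 3 Sampling algorithm for separation oracles

**Theorem 3.1.** *Suppose that $B\cap\bigcap_iC_i$ contains a ball of radius $\epsilon$, and that the $C_i$ are given by separation oracles. A randomized algorithm finds a point of this intersection, with probability at least $9/10$, in*
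$$r=O\big(\sqrt d\,L\log n\,\log^{3/4}(dL)\big)$$
*scans. It takes $n\cdot\mathrm{poly}(d,L)$ operations on a real RAM with Gaussian sampling, and keeps $\mathrm{poly}(d,L)$ sets and numbers. If it also keeps one counter per set, it makes $O(nr\log(dL))+\mathrm{poly}(d,L)$ oracle calls.*

We need to recognize, with very few calls, the sets whose boundary comes close to the center. A single point $y_K(g)$ will not do, because the distribution of a slack there may be very skewed. We use averages of random length instead.

Let $J=\lceil16U^2\rceil$ and $H=\sum_{j\le J}1/j$. Choose $j\le J$ with probability $1/(jH)$, and let $y$ be the average of $j$ independent copies of $y_K(g)$. Let $G$ be the set of points of $B$ on the cubic grid of spacing $1/(6U\sqrt{d\Lambda})$, so that $\ln|G|=O(dL)$. A *probe* is a point $\tilde y\in K\cap G$ with $|\tilde y-y|_\rho\le1$. Claim 3.2 shows how to find one.

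We use the following theorem of Sparre Andersen; see [F, §XII.7].

**Lemma 3.1.** *Let $S_j$ be the partial sums of independent, identically distributed real variables, and let $p_j=\Pr[S_1\ge0,\dots,S_j\ge0]$, with $p_0=1$. Then $\sum_{j\ge0}p_jt^j=\exp\big(\sum_{j\ge1}t^j\Pr[S_j\ge0]/j\big)$.*

By the exponential formula, $p_J$ is the expectation of $\prod_c\Pr[S_{|c|}\ge0]$, where $c$ ranges over the cycles of a uniformly random permutation of $J$ elements. The expected number of cycles of length $j$ is $1/j$. Therefore
$$1-p_J\le\sum_{j\le J}\Pr[S_j<0]/j.\tag{3.1}$$

**Claim 3.1.** *Let $(K,\rho)$ be admissible and balanced, and let $|z-x|_\rho\le1$. If an input set $C$ does not contain $z+\mathcal E_\rho$, then a probe lies outside $C$ with probability at least $1/(2H)$.*

*Proof.* Whiten. Some slack of $C$ has $|a|=1$ and $\varphi(z)<1$, so $\varphi(x)<2$. Add a positive constant to make $\varphi(x)=2$; the result is still a slack. Put $Z=\varphi(y_K(g))+1$. Then $\mathbb EZ=3$, and $Z$ ranges over an interval of length at most $3U$.

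Apply Lemma 2.1 to the positive and negative parts of $Z$. With (2.2) this gives $A\le|Ma|\le\ell\,\mathbb E|Z|+2$. Hence $\mathbb EZ_+\ge\mathbb E|Z|/2\ge8$.

Let $S_i$ be the partial sums of independent copies $Z_i$ of $Z$, with $S_0=0$. The sequence $R_i=\min_{i\le j\le J}S_j$ is nondecreasing. On the event $R_i=S_i$ we have $R_i-R_{i-1}=(Z_i)_+$. This event is independent of $Z_i$ and has probability $p_{J-i}\ge p_J$. So
$$8Jp_J\le\mathbb E(R_J-R_0)=\mathbb E\max_{0\le i\le J}S_i\le3J+4U\sqrt J\le4J .$$
The equality comes from reversing the walk, and the next bound is Doob's $L^2$ inequality. Thus $p_J\le1/2$.

By (3.1), $\varphi(y)<-1$ with probability at least $1/(2H)$. In that case $\varphi(\tilde y)<0$. ∎

**Claim 3.2.** *Let $(K,\rho)$ be admissible, with a separation oracle for $K$. Using $\mathrm{poly}(d,L,1/\delta)$ operations and calls, and failing with probability at most $\delta$, we can balance the state, find $z$ with $|z-x|_\rho\le1$ in the resulting state, and draw a probe.*

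*Proof.* For a given $g$, the ellipsoid method [GLS] finds $y\in K$ with $\langle g,y\rangle\ge h_K(g)-\gamma$, in time polynomial in $d$ and $\log(2+|g|/(\epsilon\gamma))$. We first show that $y$ is usually close to $y_K(g)$.

Whiten, and let $e$ be a unit vector. For $t>0$, both $y$ and $y_K(g)$ satisfy
$$\pm t\langle e,y\rangle\le h_K(g\pm te)-h_K(g)+\gamma .$$
Differentiating the Gaussian density as in (2.2), and using (2.1), shows that $\nabla^2f_{K,\rho}\preceq3UI$ everywhere. It follows that
$$\mathbb E|\langle e,y-y_K(g)\rangle|\le3Ut+2\gamma/t .$$
Take $t=\sqrt\gamma$, sum over the coordinates, and apply Markov's inequality. This approximates $y_K(g)$ with any inverse-polynomial error in $|\cdot|_\rho$ and any inverse-polynomial failure probability.

In whitened coordinates, $x=\mathbb E\,y_K(g)$ and $M=\mathbb E(y_K(g)-y_0)g^T$, for any fixed $y_0\in K$. The variances are polynomially bounded, so sample means estimate both to inverse-polynomial accuracy. An estimate of $M$ within $1/2$ in operator norm either certifies balance or supplies a permitted update. There are at most $U$ updates.

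For a probe, let $y$ now be the ideal average, let $\theta=1/(6U)$, and put $y'=(1-\theta)y+\theta x$. Then $|y'-y|_\rho\le1/2$, and $y'+\theta\mathcal E_\rho\subseteq K$ by Lemma 2.4. Compute $y'$ to within $\theta/2$ in $|\cdot|_\rho$, and round it to the grid. Rounding moves it by at most $\theta/2$ in the same norm, so the result is a probe. ∎

*Proof of Theorem 3.1.* A preliminary scan finds $n$. If $\ln n>\sqrt d$, Vaidya's method [V], with $O(dL)$ scans, already meets the bounds. Otherwise set
$$b=\lceil\log_{4/3}(100en^2)\rceil,\qquad q=84\ell b^2+15b\sqrt{\ell Ad},$$
and define $m$ and $w_i$ by (2.5). Put
$$r=2m+b,\qquad k=\lceil2H\rceil,\qquad N=\lceil kr\ln(100r|G|)\rceil.$$
Since $b=O(\sqrt d)$, this $r$ has the stated order.

Start from $(B,I)$, and give every set weight $1$. Round $t=1,\dots,r$ is as follows.

1. Draw $N$ sets independently, with probability proportional to weight, and cut by all of them. Call the new state $(K_t,\rho_t)$ and its center $x_t$.
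2. Compute $z_t$ with $|z_t-x_t|_{\rho_t}\le1$.
3. Draw $k$ independent probes. Double the weight of each set that fails to contain one or more of them.

For $t>b$, let
$$D_t=\sum_{u=t-b+1}^t|z_u-z_{u-1}|_{\rho_{u-1}}.$$
Among these $2m$ rounds, let $t_1<\dots<t_m$ be the $m$ with smallest $D_t$. The output is
$$\bar z=\sum_iw_iz_{t_i}\Big/\sum_iw_i .$$
It lies in $B$, because $z_t\in K_t$ by Lemma 2.4.

Choose $\delta$ so that the computations of Claim 3.2 have total failure probability at most $1/100$. For the analysis, replace any failed computation by a correct one.

*Each set has few bad rounds.* Call round $t$ *bad* for $C$ if $z_t+\mathcal E_{\rho_t}\not\subseteq C$.

Consider a grid point that is excluded by more than a $1/(kr)$ fraction of the weight at the start of round $t$. It belongs to $K_t$ with probability at most $e^{-N/(kr)}$. So, with probability at least $99/100$, no such point belongs to $K_t$ in any round. The total weight then grows by a factor of at most $1+1/r$ per round, and stays below $en$.

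By Claim 3.1, a bad round doubles the weight of $C$ with conditional probability at least $1/2$. Therefore
$$(4/3)^{\text{number of bad rounds so far}}\big/\text{weight}(C)$$
is a supermartingale starting at $1$. With probability at least $99/100$, its final value is below $100n$ for every $C$. When both events hold, each set has at most $b$ bad rounds.

*The average is feasible.* By (2.3) and (2.4), the costs $\lambda_t$ of the cuts sum to at most $r+3U$. Lemma 2.2 gives $|z_t-z_{t-1}|_{\rho_{t-1}}\le\ell\lambda_t+2\le2\ell\lambda_t$. Since $r\le3m$, every selected round has
$$D_{t_i}\le\frac{2\ell b(r+3U)}m\le D:=6\ell b+\frac{18\ell bAd}q .$$
The choice of $q$ ensures that $q\ge6b(1+D)$.

Fix a set $C$ and a slack $\varphi$ of it. Put $\sigma_i=\sigma_{\rho_{t_i}}(a)$ for $i\ge1$, and $\sigma_i=|a|$ for $i\le0$. Lemma 2.5 applies by (2.3).

If $t_i$ is not bad, then $\varphi(z_{t_i})\ge\sigma_i$. In any case, one of the rounds $t_i-b,\dots,t_i$ is not bad, and $\varphi(z_t)\ge0$ in that round. Throughout those rounds $\sigma_{\rho_t}(a)\le\sigma_{i-b}$, so $\varphi(z_{t_i})\ge-D\sigma_{i-b}$.

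Since $b\le q$, Lemma 2.5 gives $w_i\sigma_{i-b}\le2eT/q$. Consequently
$$\sum_iw_i\varphi(z_{t_i})\ge T-b(1+D)\frac{2eT}q\ge0 .$$
This holds for every slack, so $\bar z\in C$. The total failure probability is at most $3/100$.

*Resources.* One scan tests the probes of the previous round and draws the next sample by weighted reservoir sampling. With counters, this takes $k$ calls per set. Without counters, we keep all earlier probes and recompute the weight of each set when it is read. All other work involves only the $rN=\mathrm{poly}(d,L)$ kept sets. ∎

## 4 Core-set algorithm for any number of sets

We now remove the dependence on $n$. A set will be kept when it reduces the mean width noticeably. In this section computation is free, and the algorithm has full access to the set being read and to the kept sets.

**Theorem 4.1.** *Suppose that $B\cap\bigcap_iC_i$ contains a ball of radius $\epsilon$. A deterministic algorithm with unrestricted computation finds a point of this intersection in $O(d^{2/3}L\log^2(dL))$ scans. It remembers only a scan counter, $O(dL\log(dL))$ sets, and the scan in which each was kept.*

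The rule for keeping sets ensures that each set contains the center at some moment of every scan. Different sets do so at different moments, so we must limit how far the center oscillates in any one direction. We do this by shrinking the ellipsoid, after each scan, in the directions of its recent movement. By Lemma 2.3 this is costly where $M$ is large. In those directions, however, Lemma 2.4 already provides enough slack, and we can filter them out.

Start by balancing $(B,I)$. Each scan begins in an admissible balanced state $(K_0,\rho_0)$. On reading $C$, keep it and cut by it if
$$\Phi(K,\rho)-\Phi(K\cap C,\rho)>1 .$$
Let $(K_i,\rho_i)$, for $1\le i\le\nu$, be the states after the cuts of this scan. Let $x_i$ and $M_i$ belong to the $i$th state, and let $\lambda_i$ be the cost of the $i$th cut.

Whiten with respect to $\rho_0$, and define
$$\tau=1+\sum_{i=1}^\nu\lambda_i,\qquad\kappa=4\ell^2\tau,\qquad e_i=\kappa(\kappa I+M_i)^{-1}(x_i-x_0),$$
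$$\Delta_i=e_i-e_{i-1},\qquad Q=\frac1{32\ell^2\kappa}\sum_{i=1}^\nu\frac{\Delta_i\Delta_i^T}{\lambda_i}.$$
Finish the scan by adding $Q$ to $\rho_\nu$ and balancing. Call the resulting matrix $\rho_+$.

**Claim 4.1.** *The states remain admissible, and the scan lowers $\Psi$ by at least $(\tau-1)/12$.*

*Proof.* In the whitened coordinates, $\rho_i\succeq I$. Lemma 2.2 therefore gives
$$|x_i-x_{i-1}|\le\ell\lambda_i,\qquad\|M_i-M_{i-1}\|\le\ell^2\lambda_i,\qquad|x_i-x_0|\le\ell\tau .$$
By the resolvent identity, $\Delta_i=\kappa(\kappa I+M_i)^{-1}v_i$, where
$$v_i=(x_i-x_{i-1})-(M_i-M_{i-1})(\kappa I+M_{i-1})^{-1}(x_{i-1}-x_0).$$
Thus $|v_i|\le\ell\lambda_i+\ell^3\lambda_i\tau/\kappa\le2\ell\lambda_i$. Also $\|M_\nu-M_i\|\le\kappa$, so $\kappa I+M_\nu\preceq2(\kappa I+M_i)$. It follows that
$$\Delta_i^T(\kappa I+M_\nu)\Delta_i\le2\kappa^2v_i^T(\kappa I+M_i)^{-1}v_i\le8\ell^2\kappa\lambda_i^2 .$$
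Summing gives
$$\mathrm{tr}\,(Q(\kappa I+M_\nu))\le(\tau-1)/4 .$$
In particular $\mathrm{tr}\,Q\le\ell^{-2}$. Since $\rho_\nu^{-1}\preceq I$ and $\ell^2\le\kappa$, Lemma 2.3 shows that adding $Q$ raises $\Phi$, and hence $\Psi$, by at most $(\tau-1)/4$.

Each cut of the scan has drop greater than $1$, so by (2.4) it lowers $\Psi$ by at least $\lambda_i/3$. The net decrease is at least $(\tau-1)/12$. The state after adding $Q$ is therefore admissible, and balancing can only lower $\Psi$ further. ∎

**Claim 4.2.** *Every slack $\varphi$ of every input set satisfies*
$$\varphi(x_0)\ge\sigma_{\rho_+}(a)-16\ell^2\tau\sqrt{\sigma_{\rho_0}(a)^2-\sigma_{\rho_+}(a)^2}.$$

*Proof.* The set satisfies the hypothesis of Lemma 2.4 in some state $(K_i,\rho_i)$. If it caused a cut, take the state just after that cut. Otherwise take the state in which it was read. Hence $\varphi(x_i)\ge|M_ia|_{\rho_i}/(2\ell)$.

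In the whitened coordinates, $x_i-x_0-e_i=M_i(\kappa I+M_i)^{-1}(x_i-x_0)$. So
$$|\langle a,x_i-x_0-e_i\rangle|\le|M_ia|\frac{\ell\tau}\kappa\le\frac{|M_ia|_{\rho_i}}{4\ell}.$$
Since the state is balanced, we obtain
$$\varphi(x_0)+\langle a,e_i\rangle\ge\frac{|M_ia|_{\rho_i}}{4\ell}\ge\sigma_{\rho_i}(a)\ge\sigma_{\rho_+}(a).$$
By the Cauchy–Schwarz inequality,
$$\langle a,e_i\rangle^2\le\tau\sum_j\frac{\langle a,\Delta_j\rangle^2}{\lambda_j}=128\,\ell^4\tau^2\,a^TQa .$$
Finally, $\rho_+\succeq I+Q$ and $Q\preceq I$, so $\rho_+^{-1}\preceq I-Q/2$. This gives $a^TQa\le2(\sigma_{\rho_0}(a)^2-\sigma_{\rho_+}(a)^2)$, and the claim follows. ∎

*Proof of Theorem 4.1.* Set $q=10^4\ell^4d^{2/3}$, define $m$ and $w_i$ by (2.5), and make $2m=O(qL)$ scans. Select the $m$ scans with smallest $\tau$, keeping them in chronological order. Let $u_i$ be the center at the start of the $i$th selected scan. Output $\sum_iw_iu_i/\sum_iw_i$, which lies in $B$.

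By Claim 4.1 and (2.3), the sum of $\tau-1$ over all scans is at most $12U$. Each kept set contributes more than $2$ to this sum, so at most $6U$ sets are kept. Each selected scan has
$$\tau\le\bar\tau:=1+36Ad/q,$$
and the choice of $q$ gives $48\ell^2\bar\tau\le\sqrt q$.

Fix a slack $\varphi$ of an input set. Let $\sigma_0=|a|$, and let $\sigma_i$ be the value of $\sigma_{\rho_+}(a)$ for the $i$th selected scan. The matrix $\rho$ only increases, so Claim 4.2 gives
$$\varphi(u_i)\ge\sigma_i-16\ell^2\bar\tau\sqrt{\sigma_{i-1}^2-\sigma_i^2}.$$
By the Cauchy–Schwarz inequality and Lemma 2.5,
$$\sum_iw_i\sqrt{\sigma_{i-1}^2-\sigma_i^2}\le\Big(\frac{2T}q\Big)^{1/2}\Big(2T+\frac{2T}q\Big)^{1/2}\le\frac{3T}{\sqrt q}.$$
Hence $\sum_iw_i\varphi(u_i)\ge T(1-48\ell^2\bar\tau/\sqrt q)\ge0$, and the output is feasible.

Make all choices in balancing by a fixed rule. Every state is then determined by the ordered list of kept sets and their scan numbers, so nothing else has to be remembered. ∎

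## 5 Conclusions

The two theorems give the following bounds for optimization.

**Corollary 5.1.** *Let $f_1,\dots,f_n$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $0<\epsilon\le1$. A point minimizing $F=\max_if_i$ over $B$ to within $\epsilon$ can be found*

*(a) with probability at least $9/10$, using $\tilde O(\sqrt d\,L^2\log n)$ scans and, with one counter per function, $\tilde O(n\sqrt d\,L^2\log n)+\mathrm{poly}(d,L)$ evaluations of values and subgradients;*

*(b) deterministically, with unrestricted computation, using $\tilde O(d^{2/3}L^2)$ scans and keeping $\tilde O(dL)$ functions.*

*Proof.* Let $y^*$ be a minimizer. If $\gamma\ge F(y^*)+\epsilon/2$, then all the sets $\{f_i\le\gamma\}$ contain the ball $(1-\epsilon/4)y^*+(\epsilon/4)B\subseteq B$. Values and subgradients give separation oracles for these sets.

To try a level $\gamma$, run the feasibility algorithm with radius $\epsilon/4$, and check its answer with one scan. Abort the run if it cannot continue or exceeds its resource bounds. For (a), repeat each try $O(\log L)$ times.

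Use binary search on the levels $F(0)-j\epsilon/2$, for $0\le j\le\lceil2/\epsilon\rceil+1$. The origin attains the first level, and no point of $B$ attains the last. After $O(L)$ tries we have a success and a failure at adjacent levels. The failed level is below $F(y^*)+\epsilon/2$, so the successful one is below $F(y^*)+\epsilon$. ∎

For the 1-center of a set $P$, consider any norm with $|v|/\Gamma\le\|v\|\le|v|$. Take $p_1\in P$, and find $R_0=\max_{p\in P}\|p-p_1\|$ in one scan. The optimal radius is at least $R_0/2$, and every optimal center is within Euclidean distance $\Gamma R_0$ of $p_1$. Rescale that ball to $B$, and apply the corollary to the functions $c\mapsto\|c-p\|$ with accuracy $\epsilon/(2\Gamma)$. The result is a $(1+\epsilon)$-approximate smallest enclosing ball, with $L=O(\log(2d\Gamma/\epsilon))$.

By John's theorem, a known norm has $\Gamma\le\sqrt d$ in suitable coordinates. For inverse-polynomial $\epsilon$, the number of scans is then
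$$\tilde O\big(\min\{\sqrt d\,\log n,\ d^{2/3}\}\big),$$
compared with $\tilde O(d)$ for cutting-plane methods.

We have not proved lower bounds. The additive polynomial in Theorem 3.1 is large, and we have not bounded the running time in Theorem 4.1. The main remaining question is whether $\sqrt d\,\mathrm{poly}(L)$ scans suffice, with polynomial memory, for every $n$.
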